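# SUPPORT RECOVERY BY THE HUBER LOG-DETERMINANT COVARIANCE ESTIMATOR: A SHARP SAMPLE SIZE THRESHOLD IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent estimator of sparse covariance matrices combines a Huber loss, a non-convex penalty and a log-determinant barrier. Its authors bound its Frobenius error and leave support recovery open. We determine, up to constants, the sample size at which it recovers the support. Suppose the $d$ coordinates have $p\ge4$ bounded moments, and the covariance matrix has at most $\Delta$ nonzero entries per row and eigenvalues between a constant and $M\le\Delta$. With suitable tuning and the usual minimum signal condition, order
$$\Delta^{\frac{p}{p-2}}M^{\frac{p-4}{p-2}}\log d$$
samples suffice. This order is also necessary when the sample size $N$ is at most $d$, $M$ exceeds a constant, and the signal level permits rows of degree $\Delta$. The lower bound holds for every Huber parameter, every penalty level and every stationary point. It assumes a penalty of fixed shape and a barrier weight $O(\sqrt{\log d/N})$, the range required by the existing theory. Below the threshold, a zero covariance can be estimated as a nonzero constant, even for bounded data with signals of constant size. Thresholding recovers such supports from $O(\log d)$ samples, so the loss is caused by the barrier.

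## 1 INTRODUCTION

The zeros of a covariance matrix say which variables are uncorrelated, and finding them is a main purpose of sparse covariance estimation. Entrywise thresholding finds them once the nonzero entries exceed a multiple of $\sqrt{\log d/N}$ (Rothman et al., 2009). If each entry is estimated robustly, four moments are enough for this (Avella-Medina et al., 2018). A thresholded matrix can be indefinite, however, so many methods impose sparsity and positive definiteness in one optimization problem.

The paper *Distributed Estimation of Sparse Covariance Matrix under Heavy-Tailed Data*, cited below as [DS], takes this approach for heavy-tailed data held by a network of agents. Its Theorem 3 gives the oracle Frobenius rate $\sqrt{s/N}$ for a matrix with $s$ nonzero entries. Its experiments show good F1-scores, and its Appendix D proposes a formal support recovery guarantee as future work.

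We show that such a guarantee needs a further condition, and we identify that condition. Our contributions are as follows.

- **A sufficient sample size.** Let $\Gamma=\Delta^{p/(p-2)}M^{(p-4)/(p-2)}$. If $N\gtrsim\Gamma\log d$ and the signals exceed a multiple of $\sqrt{\log d/N}$, then a suitably tuned objective has one stationary point, and this point has the correct signs (Theorem 1).

- **A matching lower bound.** For $\log d\lesssim N\le d$ and $N\lesssim\Gamma\log d$, we construct a distribution on which no stationary point has the correct support (Theorem 2). The restrictions are those listed in the abstract. The Huber parameter and penalty level may be chosen after seeing the data. One instance has bounded coordinates and meets the moment, sample size and signal conditions of [DS] (Corollary 1).

- **The role of the Huber parameter.** Theorem 1 uses the Huber parameter $(N/\log d)^{2/p}$. For $p>4$ and $d\ge N^{p/4}$, the larger choice $\sqrt{N/\log d}$ of [DS] needs about $\Delta^2$ samples, up to logarithms, even when the condition number is bounded (Theorem 3).

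## 2 RELATED WORK

**Support recovery by thresholding.** Bickel & Levina (2008) and Rothman et al. (2009) analyze thresholding under light tails. Avella-Medina et al. (2018) and Ke et al. (2019) obtain the same entrywise accuracy from Huber estimates under four moments. Choi et al. (2019) make a thresholded estimate positive definite afterwards without changing its support.

**Positive definite estimation in one step.** Rothman (2012) combines a log-determinant barrier with an $\ell_1$ penalty, while Xue et al. (2012) and Liu et al. (2014) use eigenvalue constraints. Wei & Zhao (2023) combine the barrier with a non-convex penalty and the squared loss, a case that our lower bound includes. Support guarantees for related estimators are given by Lam & Fan (2009) for penalized likelihood and by Li et al. (2023) for compositional data. The usual argument for estimators of our type bounds the spectral error by $\Delta$ times the entrywise error, and concludes that the thresholded matrix is already positive definite. It needs $N\gtrsim\Delta^2\log d$. Theorem 1 improves on this when $p>4$ and $M\ll\Delta$. We know of no earlier lower bound for support recovery that isolates the effect of the barrier.

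**Masked matrices and witness constructions.** Guillot & Rajaratnam (2012) and Damase & Pascoe (2026) study how thresholding conflicts with positive definiteness. Indefiniteness alone does not produce false entries, since it can be repaired within the support. Our upper bound adapts the analysis of masked sample covariances (Levina & Vershynin, 2012; Chen et al., 2012). It also uses the fixed-point witness of Ravikumar et al. (2011), and its uniqueness step is in the spirit of Loh & Wainwright (2017).

## 3 PROBLEM FORMULATION

We observe independent copies $\mathbf x_1,\dots,\mathbf x_N$ of a zero-mean vector $\mathbf x\in\mathbb R^d$, where $d\ge2$. Its covariance matrix $\mathbf\Sigma^\star$ has support $\mathcal S$, including the diagonal, and $s=|\mathcal S|$.

**Assumption 1** (Distribution)**.** *For parameters $p\ge4$, $\sigma\ge1$, $1\le M\le\Delta$ and $0<\theta\le1$: (a) $\mathrm E|x_k|^p\le\sigma^p$ for all $k$; (b) $\sigma^{-1}\mathbf I\preceq\mathbf\Sigma^\star\preceq M\mathbf I$; (c) each row of $\mathbf\Sigma^\star$ has at most $\Delta$ nonzero entries; (d) each nonzero off-diagonal entry has magnitude at least $\theta$.*

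The moment condition of [DS] is (a) with $p=4(1+\nu)$. Conditions (a) and (c) give $\|\mathbf\Sigma^\star\|_2\le\sigma^2\Delta$, so $M\asymp\Delta$ amounts to no upper bound on the spectrum. Throughout, we write
$$\varepsilon=\sqrt{\frac{\log d}{N}},\qquad \Gamma=\Delta^{\frac p{p-2}}M^{\frac{p-4}{p-2}}.$$

Let $H_a$ be the Huber loss, with derivative $\psi_a(t)=\max\{-a,\min\{t,a\}\}$. We allow $a=\infty$. The estimator of [DS] solves
$$\underset{\mathbf\Sigma\succ\mathbf 0}{\text{minimize}}\quad\frac1N\sum_{j=1}^N\sum_{k,l}H_a(\Sigma_{kl}-x_{jk}x_{jl})-\tau\log\det\mathbf\Sigma+\sum_{k\ne l}\phi_\lambda(\Sigma_{kl}),\tag{1}$$
where $\tau,\lambda>0$. We keep the conditions that [DS] places on the penalty.

**Assumption 2** (Penalty)**.** *We have $\phi_\lambda(t)=\lambda|t|-q(t)$, where $q$ is even, convex and differentiable, $q(0)=0$, and $q'$ is $L_q$-Lipschitz. Moreover, $q'(t)=\lambda$ for $t\ge b\lambda$.*

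These conditions force $b\ge1/L_q$. The SCAD and MCP penalties satisfy them. The experiments of [DS] use MCP with $b=2$ and $L_q=1/2$.

**Definition 1** (Stationary point)**.** Let $g_{kl}(t)=\frac1N\sum_j\psi_a(t-x_{jk}x_{jl})$. A matrix $\widehat{\mathbf\Sigma}\succ\mathbf0$ is stationary if $\mathbf Z=\tau\widehat{\mathbf\Sigma}^{-1}$ satisfies
$$Z_{kl}=g_{kl}(\widehat\Sigma_{kl})+\Phi_{kl}\quad\text{for all }k,l,\tag{2}$$
where $\Phi_{kk}=0$ and $\Phi_{kl}\in\lambda\,\partial|\widehat\Sigma_{kl}|-q'(\widehat\Sigma_{kl})$ for $k\neq l$.

Every local minimizer of (1) is stationary. Our results therefore apply to the common limit of the centralized and decentralized algorithms of [DS], whatever the network.

## 4 WARM-UP: SUPPORT RECOVERY WITHOUT THE BARRIER

**A two-step benchmark.** The following fact is essentially known (compare Avella-Medina et al., 2018). We record it for comparison.

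**Proposition 1.** *Suppose Assumption 1 holds and $a=\varepsilon^{-4/p}$. There is $C=C(p,\sigma)$ such that, if $\theta>2C\varepsilon$, then with probability at least $1-1/d$ each $g_{kl}$ has a unique root $\widetilde\Sigma_{kl}$, and $\|\widetilde{\mathbf\Sigma}-\mathbf\Sigma^\star\|_{\max}\le C\varepsilon$.*

Thresholding $\widetilde{\mathbf\Sigma}$ off the diagonal at $C\varepsilon$ then gives $\mathcal S$. Next choose any matrix $\mathbf\Sigma\succeq\sigma^{-1}\mathbf I$ that is supported on $\mathcal S$ and entrywise within $C\varepsilon$ of $\widetilde{\mathbf\Sigma}$. This convex problem is feasible, because $\mathbf\Sigma^\star$ solves it, and every solution has support exactly $\mathcal S$. Hence $N\asymp\theta^{-2}\log d$ samples suffice for a positive definite estimate with the correct support, for all $\Delta$ and $M$.

**How the barrier interferes.** We describe the mechanism informally. Take three groups of $\ell$ coordinates that are noisy copies of $f_1$, $f_2$ and $f_1+f_2$, where the factors $f_1,f_2$ are uncorrelated. The sum of the first two groups minus the third contains only noise and has variance of order $\ell$. Setting the sample covariances between the first two groups to zero lowers its estimated variance by about $2\ell^2$ times the sample covariance of the factors. A sample covariance of order $1/\ell$ thus makes the correctly thresholded matrix indefinite.

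Now add $h$ mutually uncorrelated hub coordinates, each correlated with this contrast. The barrier can restore positive definiteness by raising the $h$ hub variances. It is much cheaper to spread the correction over all $h^2$ entries of the hub block, and doing so creates false entries.

## 5 A SUFFICIENT SAMPLE SIZE

**Theorem 1** (Support recovery)**.** *Suppose Assumptions 1 and 2 hold. There is $C=C(p,\sigma)$ such that the following is true. If $N\ge C\,\Gamma\log d$ and*
$$a=\varepsilon^{-4/p},\qquad\tau\le\varepsilon,\qquad L_q\le\tfrac12,\qquad C\varepsilon\le\lambda\le\frac{\theta}{2b},$$
*then with probability at least $1-1/d$, problem (1) has exactly one stationary point $\widehat{\mathbf\Sigma}$, and*
$$\operatorname{sign}(\widehat{\mathbf\Sigma})=\operatorname{sign}(\mathbf\Sigma^\star),\qquad\|\widehat{\mathbf\Sigma}-\mathbf\Sigma^\star\|_{\max}\le C\varepsilon.$$

The factor $\Gamma$ equals $\Delta^2$ when $p=4$ or $M=\Delta$, and it decreases to $M\Delta$ as $p\to\infty$. Additional moments therefore help only when the top eigenvalue is small compared with the degree.

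## 6 A MATCHING LOWER BOUND

Fix $b_0\ge2$. We call a tuning *admissible* if
$$a\in(0,\infty],\qquad\lambda>0,\qquad\tau\le b_0\varepsilon,\qquad L_q\le b_0,\qquad b\le b_0\max\{1,\theta/\lambda\},\tag{3}$$
and the penalty satisfies Assumption 2. This includes the tuning of Theorem 1. For suitable $b_0$, it includes SCAD and MCP of any fixed shape at every level $\lambda$. On the distributions constructed below, it also includes the tunings in Theorem 3 of [DS].

**Theorem 2** (Failure of support recovery)**.** *There are absolute constants $\sigma_0,\iota>0$, and constants $c,C>0$ depending only on $p\ge4$ and $b_0$, with the following property. Suppose*
$$\sigma\ge\sigma_0,\qquad C\le M\le\Delta,\qquad\theta\le c\sqrt{M/\Delta},\qquad C\log d\le N\le\min\{d,\ c\,\Gamma\log d\}.$$
*Then there is a distribution satisfying Assumption 1 such that, with probability at least $1-1/d$, the following hold simultaneously for all admissible tunings.*

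*(a) No stationary point of (1) has support $\mathcal S$.*

*(b) If also $\varepsilon^{-4/p}\le a\le b_0/\varepsilon$, $L_q\le1/2$ and $C\varepsilon\le\lambda\le\theta/b$, then every stationary point has $|\widehat\Sigma_{kl}|>\iota$ for some $(k,l)\notin\mathcal S$.*

The condition on $\theta$ costs only a constant. Indeed, a row with $\Delta$ nonzero entries has $(\Delta-1)\theta^2\le[(\mathbf\Sigma^\star)^2]_{kk}\le\sigma^2M$.

Thus, for $N\le d$ and $\varepsilon\lesssim\theta\lesssim\sqrt{M/\Delta}$, the best admissible tuning succeeds uniformly exactly when $N\gtrsim\Gamma\log d$. Across this threshold, the worst-case entrywise error under the tuning of Theorem 1 moves from $O(\varepsilon)$ to at least a constant. Because (a) holds simultaneously over tunings, cross-validation among them does not avoid the failure.

**Corollary 1** (Bounded data with strong signals)**.** *Let $N=\lceil d^{3/4}\rceil$ with $d$ sufficiently large. There is a distribution with $s\le2d$ and $\mathbf\Sigma^\star\succeq\sigma_0^{-1}\mathbf I$ whose coordinates are bounded by a constant and whose minimum signal $\theta$ is a positive constant, both depending only on $b_0$. For this distribution, the conclusions of Theorem 2 with $p=8$ hold for all admissible tunings with $1/(b_0\varepsilon)\le a\le b_0/\varepsilon$.*

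Here $N\gg\sqrt s\log d$ and $\theta\gg\varepsilon$. The moment, sample size and signal conditions of Theorem 3 of [DS] therefore hold for penalties with fixed $b$, so they do not imply support recovery. The two-step benchmark needs only $O(\log d)$ samples on this distribution.

**Choice of the Huber parameter.** For $p>4$, Theorem 1 clips at a lower level than the choice $a\asymp1/\varepsilon$ of [DS]. The next result shows that this matters.

**Theorem 3** (Large Huber parameters)**.** *Let $p>4$. There are $c,C>0$, depending only on $p$ and $b_0$, such that the following is true. Suppose $\sigma\ge\sigma_0$, $d\ge C$, $C\le M\le\Delta$, $\theta\le c\Delta^{-1/2}$ and*
$$(\log d)^C\le N\le\min\{d^{4/p},\ c\Delta^2/\log d\}.$$
*Then for some distribution satisfying Assumption 1, with probability at least $1-1/d$, no admissible tuning with $a\ge1/(b_0\varepsilon)$ has a stationary point with support $\mathcal S$.*

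For bounded $M$, Theorem 1 needs only order $\Delta^{p/(p-2)}\log d$ samples, which is polynomially fewer in $\Delta$.

## 7 CONCLUSION

In the high-dimensional regime of Theorem 2, the Huber log-determinant estimator needs order $\Delta^{p/(p-2)}M^{(p-4)/(p-2)}\log d$ samples to recover the support, and this many suffice. The requirement comes from imposing positive definiteness while the support is still being selected. Selecting the support first removes it.

## REFERENCES

[DS] Anonymous. Distributed estimation of sparse covariance matrix under heavy-tailed data. Manuscript.

M. Avella-Medina, H. Battey, J. Fan, and Q. Li. Robust estimation of high-dimensional covariance and precision matrices. *Biometrika*, 2018.

P. Bickel and E. Levina. Covariance regularization by thresholding. *Ann. Statist.*, 2008.

R. Chen, A. Gittens, and J. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference*, 2012.

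Y.-G. Choi, J. Lim, A. Roy, and J. Park. Fixed support positive-definite modification of covariance matrix estimators via linear shrinkage. *J. Multivariate Anal.*, 2019.

S. Damase and J. Pascoe. On positive definite thresholding of correlation matrices. arXiv:2603.11040, 2026.

D. Guillot and B. Rajaratnam. Retaining positive definiteness in thresholded matrices. *Linear Algebra Appl.*, 2012.

Y. Ke, S. Minsker, Z. Ren, Q. Sun, and W.-X. Zhou. User-friendly covariance estimation for heavy-tailed distributions. *Statist. Sci.*, 2019.

C. Lam and J. Fan. Sparsistency and rates of convergence in large covariance matrix estimation. *Ann. Statist.*, 2009.

E. Levina and R. Vershynin. Partial estimation of covariance matrices. *Probab. Theory Related Fields*, 2012.

D. Li, A. Srinivasan, Q. Chen, and L. Xue. Robust covariance matrix estimation for high-dimensional compositional data with application to sales data analysis. *J. Bus. Econom. Statist.*, 2023.

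H. Liu, L. Wang, and T. Zhao. Sparse covariance matrix estimation with eigenvalue constraints. *J. Comput. Graph. Statist.*, 2014.

P.-L. Loh and M. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.*, 2017.

P. Ravikumar, M. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.*, 2011.

A. Rothman. Positive definite estimators of large covariance matrices. *Biometrika*, 2012.

A. Rothman, E. Levina, and J. Zhu. Generalized thresholding of large covariance matrices. *J. Amer. Statist. Assoc.*, 2009.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Q. Wei and Z. Zhao. Large covariance matrix estimation with oracle statistical rate via majorization-minimization. *IEEE Trans. Signal Process.*, 2023.

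L. Xue, S. Ma, and H. Zou. Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *J. Amer. Statist. Assoc.*, 2012.

## A NOTATION AND STANDARD FACTS

The norms $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms. The matrix $\mathbf A_{\mathcal S}$ agrees with $\mathbf A$ on $\mathcal S$ and is zero elsewhere. Slopes of a function on an interval are its difference quotients there. Each $g_{kl}$ is nondecreasing and 1-Lipschitz. Constants $c,C$ may change from line to line.

Put $m(t)=\min\{t^2,|t|\}$. Since $t\mapsto\min\{t,\sqrt t\}$ is subadditive on $[0,\infty)$,
$$\textstyle\sum_{k,l}m(X_{kl})\ge m(\|\mathbf X\|_F).\tag{4}$$
Concavity of $\log\det$ gives
$$\langle\mathbf A^{-1}-\mathbf B^{-1},\mathbf A-\mathbf B\rangle\le0\qquad\text{for }\mathbf A,\mathbf B\succ\mathbf0.\tag{5}$$
Assumption 2 gives $|\Phi_{kl}|\le\lambda$ in (2). For $k\ne l$ and $t=\widehat\Sigma_{kl}\neq0$, it also gives
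$$\Phi_{kl}\operatorname{sign}(t)\ge(\lambda-L_q|t|)_+,\qquad\Phi_{kl}=0\ \text{ if }|t|\ge b\lambda.\tag{6}$$

We use two published matrix inequalities.

**Lemma 1** (Tropp, 2012, Theorem 1.4)**.** *Let $\mathbf A_j$ be independent, centered, symmetric $d\times d$ matrices with $\|\mathbf A_j\|_2\le L$ and $\|\sum_j\mathrm E\mathbf A_j^2\|_2\le v$. Then $\mathrm P(\|\sum_j\mathbf A_j\|_2\ge t)\le2d\exp(-t^2/(2v+2Lt/3))$.*

**Lemma 2** (a case of Vershynin, 2018, Theorem 4.6.1)**.** *Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{N'}$ be independent and uniform on $\{\pm1\}^\ell$. If $N'/\ell$ exceeds an absolute constant, then $\|\frac1{N'}\sum_j\boldsymbol\xi_j\boldsymbol\xi_j^\top-\mathbf I\|_2\le\frac14$ with probability at least $1-2e^{-\ell}$.*

## B PROOFS OF MAIN THEORETICAL RESULTS

### B.1 PROOF OF PROPOSITION 1 AND THEOREM 1

We first linearize the Huber scores. We then bound the spectral error on $\mathcal S$, and finally construct the stationary point. In this subsection, constants depend on $p$ and $\sigma$. The hypotheses of both results allow us to assume that $\varepsilon$ is below any such constant.

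#### B.1.1 ENTRYWISE BOUNDS

Define
$$R^2=\tfrac12\varepsilon^{-4/p},\qquad y_{jk}=x_{jk}1\{|x_{jk}|\le R\},\qquad\mathbf E=\frac1N\sum_j\mathbf y_j\mathbf y_j^\top-\mathrm E\,\mathbf y\mathbf y^\top.$$

**Proposition 2.** *With probability at least $1-1/(2d)$, we have $\|\mathbf E\|_{\max}\le C\varepsilon$, and the following hold for all finite $a\ge\varepsilon^{-4/p}$ and all $k,l$:*

*(i) the slopes of $g_{kl}$ on $[-R^2,R^2]$ lie in $[1-C\varepsilon^2,1]$;*

*(ii) $|g_{kl}(\Sigma^\star_{kl})+E_{kl}|\le Ca\varepsilon^2$.*

*Proof.* Markov's inequality gives $\mathrm P(|x_k|>R)\le C\varepsilon^2$. By Chernoff's bound, with probability at least $1-1/(4d)$, each coordinate exceeds $R$ in magnitude in at most $C\log d=CN\varepsilon^2$ samples.

The products $y_ky_l$ have variance at most $\sigma^4$ and magnitude at most $R^2\le1/\varepsilon$. Bernstein's inequality gives $\|\mathbf E\|_{\max}\le C(\varepsilon+R^2\varepsilon^2)\le C\varepsilon$ with probability at least $1-1/(4d)$.

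If $|x_{jk}|,|x_{jl}|\le R$ and $|t|\le R^2$, then $\psi_a(t-x_{jk}x_{jl})=t-y_{jk}y_{jl}$. This proves (i). For each remaining sample, the two sides differ by at most $2a$. Finally, $|\Sigma^\star_{kl}|\le\sigma^2\le R^2$ and
$$|\mathrm Ey_ky_l-\Sigma^\star_{kl}|\le2\sigma^pR^{2-p}\le Ca\varepsilon^2,$$
which proves (ii). $\square$

Take $a=\varepsilon^{-4/p}$, so that $a\varepsilon^2\le\varepsilon$. Then $|g_{kl}(\Sigma_{kl}^\star)|\le C\varepsilon$. By (i), $g_{kl}$ has a unique root, and
$$|\widetilde\Sigma_{kl}-\Sigma^\star_{kl}|\le C\varepsilon,\qquad|\widetilde\Sigma_{kl}-\Sigma^\star_{kl}-E_{kl}|\le Ca\varepsilon^2.\tag{7}$$
This proves Proposition 1.

#### B.1.2 SPECTRAL ERROR ON THE SUPPORT

**Proposition 3.** *Suppose $\Gamma\varepsilon^2\le1$, and put $\mathbf T=\widetilde{\mathbf\Sigma}_{\mathcal S}$. With probability at least $1-1/d$, the event of Proposition 2 holds and $\|\mathbf T-\mathbf\Sigma^\star\|_2\le C\sqrt\Gamma\,\varepsilon$.*

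*Proof.* Since $M\ge1$ and $p\ge4$,
$$\Delta a\varepsilon^2=\big(\Delta^{p/(p-2)}\varepsilon^2\big)^{1-2/p}\le(\Gamma\varepsilon^2)^{1-2/p}\le\sqrt\Gamma\,\varepsilon\le1.\tag{8}$$
Bounding the spectral norm by the largest absolute row sum, we get from (7) that $\|\mathbf T-\mathbf\Sigma^\star-\mathbf E_{\mathcal S}\|_2\le C\sqrt\Gamma\,\varepsilon$.

It remains to bound $\mathbf E_{\mathcal S}$. The matrix $\mathbf A=(\mathbf y\mathbf y^\top)_{\mathcal S}$ has $\|\mathbf A\|_2\le\Delta a$. For a unit vector $\mathbf v$, put
$$\zeta_k=\sum_{l:(k,l)\in\mathcal S}y_lv_l,\qquad w_k^2=\sum_{l:(k,l)\in\mathcal S}v_l^2.$$
Then $\mathbf v^\top\mathbf A^2\mathbf v=\sum_ky_k^2\zeta_k^2$ and $\sum_kw_k^2\le\Delta$. We have $\mathrm E(x_l-y_l)^2\le Ca\varepsilon^2$, so Minkowski's inequality and (8) give
$$\|\zeta_k\|_{L^2}\le\sqrt M\,w_k+C\sqrt{\Delta a\varepsilon^2}\,w_k\le C\sqrt M\,w_k,\qquad\|\zeta_k\|_{L^p}\le\sigma\sqrt\Delta\,w_k.$$
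Let $\alpha=2/(p-2)\in(0,1]$. Since $\frac1p+\frac{1-\alpha}2+\frac\alpha p=\frac12$, Hölder's inequality gives
$$\mathrm E\,y_k^2\zeta_k^2\le\|y_k\|_{L^p}^2\|\zeta_k\|_{L^2}^{2(1-\alpha)}\|\zeta_k\|_{L^p}^{2\alpha}\le CM^{1-\alpha}\Delta^\alpha w_k^2.$$
Thus $\|\mathrm E\mathbf A^2\|_2\le CM^{1-\alpha}\Delta^{1+\alpha}=C\Gamma$, and centering only lowers this variance. Lemma 1 gives $\|\mathbf E_{\mathcal S}\|_2\le C(\sqrt\Gamma\,\varepsilon+\Delta a\varepsilon^2)$ with probability at least $1-1/(2d)$. Now apply (8). $\square$

#### B.1.3 EXISTENCE AND UNIQUENESS

Work on the event of Proposition 3. The sample size condition and $\Gamma\ge\Delta$ give $\mathbf T\succeq\frac3{4\sigma}\mathbf I$ and $4\sigma\tau\sqrt\Delta\le\frac1{4\sigma}$.

Let $\mathcal X$ be the compact convex set of symmetric matrices supported on $\mathcal S$ whose rows have Euclidean norm at most $4\sigma\tau$. For $\mathbf X\in\mathcal X$, we have $\|\mathbf X\|_2\le4\sigma\tau\sqrt\Delta$. Hence $\mathbf Z=\tau(\mathbf T+\mathbf X)^{-1}$ has spectral norm at most $2\sigma\tau$.

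Define $\mathbf X'$, supported on $\mathcal S$, by $g_{kl}(T_{kl}+X'_{kl})=Z_{kl}$. Proposition 2(i) shows that $\mathbf X'$ is well defined and continuous in $\mathbf X$, with $|X'_{kl}|\le2|Z_{kl}|$. So $\mathbf X'\in\mathcal X$, and Brouwer's theorem gives a fixed point. Let $\mathbf\Sigma^\circ=\mathbf T+\mathbf X$ and $\mathbf Z^\circ$ be the corresponding matrices.

By (7), $\|\mathbf\Sigma^\circ-\mathbf\Sigma^\star\|_{\max}\le C\varepsilon$. Since $b\ge2$, we have $\lambda\le\theta/4\le1/4$. With the constant in the theorem large enough, the entrywise error is at most $\theta/2$, and two facts follow.

- Each off-diagonal entry of $\mathbf\Sigma^\circ$ on $\mathcal S$ has the correct sign and magnitude at least $\theta/2\ge b\lambda$. So (2) holds on $\mathcal S$ with $\Phi_{kl}=0$.
- Outside $\mathcal S$, we have $|Z^\circ_{kl}-g_{kl}(0)|\le2\sigma\tau+C\varepsilon\le\lambda$. So (2) holds there too.

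Now let $\widehat{\mathbf\Sigma}$ be any stationary point, and put $t=\widehat\Sigma_{kl}-\Sigma^\circ_{kl}$. The slopes of $g_{kl}$ are at least $3/4$ within distance 1 of $\Sigma_{kl}^\circ$, and $\partial|\cdot|$ is monotone. Therefore
$$(Z_{kl}-Z^\circ_{kl})\,t\ge\tfrac34m(t)-|t|\min\{L_q|t|,2\lambda\}\ge\tfrac14m(t).$$
By (5), the left sides have a nonpositive sum. Hence $\widehat{\mathbf\Sigma}=\mathbf\Sigma^\circ$, which proves Theorem 1. $\square$

### B.2 PROOF OF THEOREM 2

The proof has four steps: 1) we define a distribution on one block of coordinates; 2) we show that certain data on this block force a false entry; 3) we show that such data occur for every $a\ge8$; 4) we add two pairs of coordinates that exclude large $\lambda$ and small $a$.

Fix the absolute constants
$$\gamma=40,\qquad h=15\gamma^2,\qquad\iota=h^{-3},\qquad\omega=\frac1{10\gamma^2h},\qquad\sigma_0=40\gamma^2h.$$
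Let $n_0$ be a sufficiently large integer depending on $p$ and $b_0$. Let $n,r\ge n_0$ be integers, and put $\ell=nr$. In particular, $r\ge\gamma^2$ and $\ell\ge h$.

#### B.2.1 THE BLOCK

Take an $n\times n$ principal submatrix of a symmetric Sylvester–Hadamard matrix of order less than $2n$, and set its diagonal to zero. The result $\mathbf H$ has $\|\mathbf H\|_2\le\sqrt{2n}+1\le2\sqrt n$. Let $\boldsymbol\eta$ be the sign vector of a centered Gaussian vector with covariance $\mathbf I+\mathbf H/(2\sqrt n)$. The arcsine formula gives
$$\mathrm E\boldsymbol\eta\boldsymbol\eta^\top=\mathbf I+\kappa\mathbf H,\qquad\frac1{\pi\sqrt n}\le\kappa\le\frac1{2\sqrt n}.$$
Let $\bar{\boldsymbol\eta}\in\{\pm1\}^\ell$ repeat each entry of $\boldsymbol\eta$ exactly $r$ times. Then $\|\mathrm E\bar{\boldsymbol\eta}\bar{\boldsymbol\eta}^\top\|_2\le2r$.

The block consists of three groups $U,W,V$ of size $\ell$ and a set $K$ of $h$ hubs. We list coordinates in this order. Let $\mathbf u,\mathbf w,\mathbf v$ be the indicator vectors of $U,W,V$, scaled to unit length. A sample is an independent fair sign times a vector of one of the following types. Here $\boldsymbol\xi$ is uniform on $\{\pm1\}^\ell$.

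| Type | Vector | Probability |
|---|---|---|
| Noise | $(\boldsymbol\xi,0,0,0)$, $(0,\boldsymbol\xi,0,0)$ or $(0,0,\boldsymbol\xi,0)$ | $1/10$ each |
| Signal | $(\bar{\boldsymbol\eta},0,\bar{\boldsymbol\eta},0)$ or $(0,\bar{\boldsymbol\eta},\bar{\boldsymbol\eta},0)$ | $1/10$ each |
| Flat | $\sqrt r(\mathbf u+\mathbf v)$ or $\sqrt r(\mathbf w+\mathbf v)$ | $1/10$ each |
| Hub | $\mathbf e_i+\sqrt r(\mathbf u+\mathbf v)+\gamma\mathbf v$, for $i\in K$ | $1/(10h)$ each |
| Positive spike | $B_+\sqrt\ell(\mathbf u+\mathbf w+2\mathbf v)$ | $\rho_+$ |
| Negative spike | $B_-\sqrt\ell(\mathbf u-\mathbf w)$ | $\rho_-$ |
| Zero | $\mathbf 0$ | the remainder |

The spike parameters will always satisfy
$$\rho_\pm\le\tfrac1{10},\qquad\rho_\pm B_\pm^p\le1,\qquad\rho_+B_+^2=\rho_-B_-^2\le\tfrac1n.\tag{9}$$
Until Section B.2.4, $\mathbf\Sigma^\star$ and $\mathcal S$ refer to one block.

**Proposition 4.** *The block has $\mathrm E|x_k|^p\le3^p$, variances at most 1, and $\sigma_0^{-1}\mathbf I\preceq\mathbf\Sigma^\star\preceq10r\mathbf I$. Its zeros are the entries between $U$ and $W$, between $K$ and $W$, and between distinct hubs. Every other entry has magnitude at least $\theta_0=1/(10h\sqrt n)$.*

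*Proof.* Outside the spikes, all coordinates have magnitude at most 1. Hence $\mathrm E|x_k|^p\le1+2\cdot2^p\le3^p$.

Only the spikes contribute to $U\times W$, and they cancel by (9). The other listed products vanish identically. The remaining entries within $U\cup W\cup V$ receive a contribution of magnitude at least $\kappa/10$ from the signal types. The flat, hub and spike types together contribute at most $5/n$, and the noise affects only the diagonal. These entries therefore have magnitude between $\theta_0$ and 1. The same bounds for the nonzero hub entries can be read from the table.

Adding the spectral norms of the contributions of the types gives
$$\|\mathbf\Sigma^\star\|_2\le0.1+0.8r+0.4r+(0.1+0.5r)+8r\le10r.$$

For a vector $\boldsymbol\zeta$, write $\zeta_u=\langle\boldsymbol\zeta,\mathbf u\rangle$, and similarly $\zeta_w$ and $\zeta_v$. Put $A_1=\sqrt r(\zeta_u+\zeta_v)$, $A_2=\sqrt r(\zeta_w+\zeta_v)$ and
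$$Q(\boldsymbol\zeta)=\|\boldsymbol\zeta_{K^c}\|^2+A_1^2+A_2^2+\frac1h\sum_{i\in K}(\zeta_i+A_1+\gamma\zeta_v)^2.\tag{10}$$
The noise, flat and hub types give $\boldsymbol\zeta^\top\mathbf\Sigma^\star\boldsymbol\zeta\ge Q/10$. The Cauchy–Schwarz inequality gives $\|\boldsymbol\zeta_K\|^2\le3\gamma^2hQ$. So $\|\boldsymbol\zeta\|^2\le4\gamma^2hQ$, which proves the lower eigenvalue bound. $\square$

#### B.2.2 MISLEADING DATA FORCE A FALSE ENTRY

Let $\mathbf G=\frac1N\sum_{j\in J}\mathbf x_j\mathbf x_j^\top$, where $J$ consists either of all samples or of all samples except the negative spikes. All entries of $\mathbf G$ on $U\times W$ have a common value, which we write as $\beta/\ell$. Thus
$$\mathbf G_{\mathcal S}=\mathbf G-\beta(\mathbf u\mathbf w^\top+\mathbf w\mathbf u^\top).\tag{11}$$
We call the data *misleading for $a$* if, for one of the two choices of $J$, the following hold.

- **(M1)** For each noise type, $\frac1N\sum\boldsymbol\xi_j\boldsymbol\xi_j^\top$, summed over samples of that type, has eigenvalues in $[\frac1{20},\frac15]$.
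- **(M2)** Each flat vector has frequency at least $\frac1{20}$, and each hub vector has frequency at least $\frac1{20h}$.
- **(M3)** $\|\mathbf G-\mathbf\Sigma^\star\|_{\max}\le\theta_0/2$.
- **(M4)** $1\le\beta\le3$.
- **(M5)** On $[-4,4]$, each $g_{kl}$ has slopes at least $\frac34$ and satisfies $|g_{kl}(t)-(t-G_{kl})|\le\omega/(4\ell)$.

For such data, let $T_{kl}$ be the root of $g_{kl}$ for $(k,l)\in\mathcal S$, and let $T_{kl}=0$ otherwise. On $\mathcal S$, (M5) gives $|T_{kl}-G_{kl}|\le\omega/(4\ell)$. The block has at most $4\ell$ coordinates, so
$$\|\mathbf T-\mathbf G_{\mathcal S}\|_2\le\omega,\qquad\theta_0/3\le|T_{kl}|\le3\quad\text{on }\mathcal S.\tag{12}$$

The next proposition shows that $\mathbf T$ is indefinite and that a small correction on the hubs repairs it.

**Proposition 5.** *Let $\mathbf z=\mathbf 1_K+\gamma^{-1}(\mathbf u+\mathbf w-\mathbf v)$ and $\mathbf P=h^{-2}\mathbf1_K\mathbf1_K^\top$. For misleading data,*
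$$\mathbf z^\top\mathbf T\mathbf z\le-\gamma^{-2},\qquad\mathbf T+\mathbf P\succeq\frac1{40h}\mathbf I.$$

*Proof.* The vector $\mathbf z$ is orthogonal to every sample except the noise. By (11), (12), (M1), (M4) and $\|\mathbf z\|^2\le2h$,
$$\mathbf z^\top\mathbf T\mathbf z\le\gamma^{-2}\big(\tfrac35-2\big)+2h\omega\le-\gamma^{-2}.$$

For the second claim, use the notation of (10). Let $\bar\zeta$ be the average of $\boldsymbol\zeta$ over the hubs, and put
$$\Xi=A_1^2+A_2^2+(\bar\zeta+A_1+\gamma\zeta_v)^2+\bar\zeta^2.$$
The last term of (10) equals $\|\boldsymbol\zeta_K\|^2/h-\bar\zeta^2+(\bar\zeta+A_1+\gamma\zeta_v)^2$. So (M1) and (M2) give
$$\boldsymbol\zeta^\top(\mathbf G+\mathbf P)\boldsymbol\zeta\ge\frac{Q(\boldsymbol\zeta)}{20}+\bar\zeta^2\ge\frac{\|\boldsymbol\zeta\|^2}{20h}+\frac\Xi{20}.$$
By Cauchy–Schwarz, $\gamma|\zeta_v|\le\sqrt{3\Xi}$. Since $r\ge\gamma^2$, it follows that $\gamma|\zeta_u|\le|A_1|+\gamma|\zeta_v|\le3\sqrt\Xi$, and likewise $\gamma|\zeta_w|\le3\sqrt\Xi$. Hence
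$$2\beta|\zeta_u\zeta_w|\le54\,\Xi/\gamma^2\le\Xi/20.$$
By (11), $\mathbf G_{\mathcal S}+\mathbf P\succeq\mathbf I/(20h)$. The claim now follows from (12). $\square$

**Proposition 6.** *Suppose the data are misleading for $a$, and*
$$(b+2)\lambda\le\theta_0/3,\qquad\lambda\le\iota,\qquad2\tau\sqrt\ell\le\iota.\tag{13}$$
*Let $\widehat{\mathbf\Sigma}$ be a stationary point of the problem on the block such that*
$$Z_{kl}\widehat\Sigma_{kl}\ge\tfrac14m(\widehat\Sigma_{kl})\quad\text{for all }(k,l)\notin\mathcal S.\tag{14}$$
*Then $|\widehat\Sigma_{ik}|>\iota$ for two distinct hubs $i,k$.*

*Proof.* Put $\mathbf X=\widehat{\mathbf\Sigma}-\mathbf T$. We first show that
$$Z_{kl}X_{kl}\ge\tfrac14m(X_{kl})\quad\text{for all }k,l.\tag{15}$$
Outside $\mathcal S$, this is (14). On $\mathcal S$, (M5) and monotonicity give $g_{kl}(\widehat\Sigma_{kl})X_{kl}\ge\frac34m(X_{kl})$. If $\Phi_{kl}\ne0$ there, then $|\widehat\Sigma_{kl}|<b\lambda$, so $|X_{kl}|\ge2\lambda$ by (12) and (13). In that case $|\Phi_{kl}|\le\frac12\min\{|X_{kl}|,1\}$. This proves (15).

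Suppose that all entries between distinct hubs have magnitude at most $\iota$. For any hubs $i,k$, we have $g_{ik}(T_{ik})=0$; for $i\ne k$, this is because all the products vanish. Hence $|Z_{ik}|\le|X_{ik}|+\lambda$, and
$$\langle\mathbf Z,\mathbf P\rangle\le h^{-3/2}\|\mathbf X\|_F+2\iota.$$

Let $\mathbf A=\mathbf T+\mathbf P$. Proposition 5 and (13) give $\tau\|\mathbf A^{-1}\|_F\le40h\iota\le h^{-3/2}$. Apply (5) to $\widehat{\mathbf\Sigma}$ and $\mathbf A$, and use $\langle\mathbf A^{-1},\mathbf P\rangle\ge0$. Together with (4) and (15), this gives
$$\tfrac14m(\|\mathbf X\|_F)\le\langle\mathbf Z,\mathbf X\rangle\le\langle\mathbf Z,\mathbf P\rangle+\tau\langle\mathbf A^{-1},\mathbf X\rangle\le2h^{-3/2}\|\mathbf X\|_F+2h^{-3}.$$
This excludes $\|\mathbf X\|_F\ge1$. Solving the resulting quadratic inequality gives $\|\mathbf X\|_F\le9h^{-3/2}$.

The entries of $\mathbf z\mathbf z^\top$, other than those between distinct hubs, have sum of squares $h+6h/\gamma^2+9/\gamma^4\le2h$. Therefore
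$$\mathbf z^\top\widehat{\mathbf\Sigma}\mathbf z\le-\gamma^{-2}+\sqrt{2h}\,\|\mathbf X\|_F+h^2\iota\le-\gamma^{-2}+\frac{14}h<0.$$
This contradicts $\widehat{\mathbf\Sigma}\succ\mathbf0$. $\square$

#### B.2.3 MISLEADING DATA OCCUR FOR EVERY HUBER PARAMETER $a\ge8$

Let $B=n^{1/(p-2)}$ and $\Gamma'=r^2n^{p/(p-2)}$. We use two kinds of block, both satisfying (9).

- A *fluctuation block* has $B_\pm=B$ and $\rho_\pm=\rho:=B^{-p}$. It misleads through a chance excess of positive spikes.
- A *clipping block* has $\rho_+=1/10$, $B_+^2=20/\ell$, $B_-=(\ell/2)^{1/(p-2)}$ and $\rho_-=B_-^{-p}$. It misleads because the loss suppresses the negative spikes.

**Proposition 7.** *Suppose $N\ge20\Gamma'$. With probability at least $\frac14e^{-2N/\Gamma'}$, a fluctuation block is misleading for all $a\in[8B^2,\infty]$. With probability at least $\frac14$, a clipping block is misleading for all $a\in[8,8B^2]$.*

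*Proof.* For a fluctuation block, let $J$ contain all samples. All products have magnitude at most $4B^2$. For $a\ge8B^2$, we thus have $g_{kl}(t)=t-G_{kl}$ on $[-4,4]$, which gives (M5).

Consider the tilted law with spike probabilities $\rho(1\pm1/r)$. We check (M1)–(M4) under this law.

Since $N\ge r\ell$, Chernoff's bound and Lemma 2 give (M1) and (M2) with probability at least $0.9$, once $n_0$ is large. The variable $\beta$ has mean $2$ and variance at most $2\ell^2B^4\rho/N=2\Gamma'/N\le0.1$. So (M4) holds with probability at least $0.9$.

Each entry of $\mathrm E\mathbf G$ is within $4/\ell\le\theta_0/4$ of $\mathbf\Sigma^\star$, and the products have bounded variance. Bernstein's inequality bounds the failure probability of (M3) by
$$32\ell^2\exp\Big(-\frac{cN}{n+B^2\sqrt n}\Big)\le32\ell^2\exp\big(-cr^2\min\{B^2,\sqrt n\}\big)\le0.1.$$
Here $c$ is absolute, and the last step holds for large $n_0$.

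The required event therefore has probability at least $1/2$ under the tilted law. The $\chi^2$ divergence of one tilted sample from one original sample is $2\rho/r^2=2/\Gamma'$. By Cauchy–Schwarz, the original probability is at least $\frac14(1+2/\Gamma')^{-N}$.

For a clipping block, let $J$ exclude the negative spikes. The retained products have magnitude at most 4, and $\|\mathrm E\mathbf G-\mathbf\Sigma^\star\|_{\max}\le2/\ell$. Also, $\beta$ is 20 times the frequency of positive spikes. The same concentration bounds give (M1)–(M4) with probability at least $3/4$.

By Markov's inequality, the frequency $\hat\rho$ of negative spikes is at most $2\rho_-$ with probability at least $1/2$. In that case, for $8\le a\le8B^2$, the slopes of $g_{kl}$ on $[-4,4]$ are at least $1-\hat\rho\ge3/4$. Moreover,
$$|g_{kl}(t)-(t-G_{kl})|\le\hat\rho(a+4)\le24\rho_-B^2=\frac{48}\ell\Big(\frac2r\Big)^{2/(p-2)}\le\frac\omega{4\ell}$$
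for large $n_0$. This gives (M5). $\square$

#### B.2.4 THE FULL DISTRIBUTION

**Choice of $n$ and $r$.** Start with $r=\lfloor M/(10n_0)\rfloor$ and $n=n_0\lfloor\Delta/M\rfloor$. Both are at least $n_0$, because $M\ge C$. Since $\Gamma=M^2(\Delta/M)^{p/(p-2)}$, the ratio $\Gamma'/\Gamma$ is bounded below by a constant. If $c$ in the theorem is small, then $\Gamma'\ge4pN/\log d$.

Decrease $r$ and $n$ toward $n_0$, one unit at a time, and stop at the last pair that satisfies this inequality. The pair $(n_0,n_0)$ violates it, because $N\ge C\log d$. Each step changes $\Gamma'$ by a factor of at most 4. We obtain
$$\frac{\log d}{16p}\le\frac N{\Gamma'}\le\frac{\log d}{4p},\qquad10r\le M,\qquad4\ell\le\Delta,\qquad n\le\frac{n_0\Delta}M.\tag{16}$$
Since $d\ge N\ge C\log d$, we may assume that $d$ is large. In particular, $N\ge20\Gamma'$. Also $\ell^{p/(p-2)}\le\Gamma'\le d$, so $\ell\le d^{1-2/p}$.

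**Components.** Put $\rho_0=1/(24b_0)$. We may assume $\theta\le\rho_0$. The vector $\mathbf x$ has the following independent components, each with its own fair sign.

1. There are $\lceil d^{1/p}\rceil$ blocks of each kind.
2. A *weak pair* equals $(1,\theta/\rho_0)$ with probability $\rho_0$. Otherwise it equals $(1,0)$ or $(0,1)$ with equal probability. Its covariance is $\theta$.
3. A *skewed pair* equals $(1,1)$ with probability $100/101$ and $(10,-10)$ otherwise. Its covariance is zero.
4. The remaining coordinates are independent signs.

The blocks use $O(d^{1-1/p})$ coordinates, so they fit. By (16) and the assumption on $\theta$, we can choose $c$ so that
$$18b_0^2\theta\le\theta_0/3,\qquad6b_0\theta\le\iota.\tag{17}$$
Proposition 4 now shows that Assumption 1 holds with $\sigma=\sigma_0$. Since $\ell/\Gamma'\le1/r$, every admissible $\tau$ satisfies
$$2\tau\sqrt\ell\le8b_0\sqrt{p/r}\le\iota.\tag{18}$$

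**The event.** By Proposition 7 and (16), except with probability $2\exp(-d^{1/(2p)}/4)$, each $a\ge8$ has a block that is misleading for it. By Chernoff's bound, except with probability $d^{-2}$, the rare values of the weak and skewed pairs have frequencies at most $2\rho_0$ and $1/50$, respectively. We also impose the event of Proposition 2 with $\sigma=\sigma_0$. The intersection has probability at least $1-1/d$ and does not depend on the tuning.

**Proof of (a).** Suppose a stationary point has support $\mathcal S$. Then it is block diagonal, and each component satisfies (2) separately.

Consider the weak pair. Let $t\ne0$ be its estimated covariance, and drop the subscripts. The formula for a $2\times2$ inverse shows that $Z=g(t)+\Phi$ has the sign opposite to $t$. If $t<0$, then $g(t)<0$ and $\Phi\le0$, which is impossible. So $t>0$.

Put $\vartheta=\min\{a,\theta/\rho_0\}$. By (6),
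$$0>g(t)+\Phi\ge\tfrac12\min\{t,a\}-2\rho_0\vartheta+(\lambda-L_qt)_+.$$
Since $4\rho_0\vartheta<a$, this gives $t<4\rho_0\vartheta$. It follows that
$$\lambda\le(2+4b_0)\rho_0\vartheta\le\min\{a/4,\ 6b_0\theta\}.\tag{19}$$

Next consider the skewed pair. Both of its coordinates are isolated in $\mathcal S$, so $Z=0$ for this pair, and $|g(0)|\le\lambda\le\frac14\min\{a,1\}$. If $a<8$, however,
$$-g(0)\ge\tfrac{49}{50}\min\{a,1\}-\tfrac1{50}a\ge\tfrac{41}{50}\min\{a,1\}.$$
Hence $a\ge8$, and some block is misleading for $a$.

By (3) and (19), $(b+2)\lambda\le18b_0^2\theta$. So (13) follows from (17)–(19). Condition (14) holds because all entries outside $\mathcal S$ vanish. Proposition 6 now gives a nonzero entry between distinct hubs, which is a contradiction.

**Proof of (b).** Here $b\ge2$, $(b+2)\lambda\le2\theta$ and $a\ge\varepsilon^{-4/p}\ge8$. So (13) holds, and some block $I$ is misleading for $a$.

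Let $(k,l)\notin\mathcal S$. Proposition 2 gives $|g_{kl}(0)|\le\lambda$, and slopes at least $3/4$ on $[-1,1]$. With $t=\widehat\Sigma_{kl}$, (6) yields
$$Z_{kl}\,t\ge\tfrac34m(t)-|t|\min\{\lambda,|t|/2\}\ge\tfrac14m(t).$$
Thus (14) holds for the full matrix.

Let $\mathbf D$ be the diagonal matrix equal to $1$ on $I$ and $-1$ elsewhere. Applying (5) to $\widehat{\mathbf\Sigma}$ and $\mathbf D\widehat{\mathbf\Sigma}\mathbf D$ gives
$$\textstyle\sum_{k\in I,\,l\notin I}Z_{kl}\widehat\Sigma_{kl}\le0.$$
By (14), all these entries of $\widehat{\mathbf\Sigma}$ vanish. Its restriction to $I$ is therefore stationary, and Proposition 6 completes the proof. $\square$

### B.3 PROOF OF COROLLARY 1

Use the construction with $p=8$, $\theta=c$ and $M=\Delta=\lceil\sqrt{N/(c\log d)}\,\rceil$. Then $\Gamma=\Delta^2$, and the hypotheses of Theorem 2 hold for large $d$.

Here $n=n_0$, so $B$ is a constant. Every $a\ge1/(b_0\varepsilon)$ exceeds $8B^2$ for large $d$. The clipping blocks are then never used, and we replace them by independent signs. All coordinates are now bounded by $\max\{10,2B\}$. Finally, $s\le d+2+\lceil d^{1/8}\rceil\Delta^2\le2d$. $\square$

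### B.4 PROOF OF THEOREM 3

We use blocks in which a single spike is enough to mislead. Let
$$r=n_0,\qquad n=\big\lceil16b_0\sqrt{N\log d}/n_0\big\rceil,\qquad B_\pm^2=B^2=2N/\ell,\qquad\rho_\pm=\rho=B^{-p}.$$
Then $B^2\asymp1/\varepsilon$ and $8B^2\le1/(b_0\varepsilon)\le a$. So (M5) holds with $J$ containing all samples.

We have $N\rho\asymp N^{1-p/4}(\log d)^{p/4}$. This is at most $1/8$, because $p>4$ and $N\ge(\log d)^C$. Hence $\rho B^2\le1/n$, and (9) holds. The hypotheses also give $4\ell\le\Delta$, $10r\le M$, (17) and $2\tau\sqrt\ell\le\iota$.

Take $\lfloor d/(5\ell)\rfloor$ independent blocks, one weak pair, and independent signs for the other coordinates. Assumption 1 holds by Proposition 4.

A block has exactly one positive spike and no negative spike with probability $N\rho(1-2\rho)^{N-1}\ge N\rho/2$. Conditionally on this event, $\beta=2$. The other samples are independent and bounded, and $\|\mathrm E\mathbf G-\mathbf\Sigma^\star\|_{\max}=O(1/n)$. Since $N/\ell\asymp\sqrt{N/\log d}\gg\log\ell$, Hoeffding's inequality and Lemma 2 give (M1)–(M3) with conditional probability at least $1/2$.

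Using $d\ge N^{p/4}$, the probability that no block is misleading is at most
$$\exp\big(-\lfloor d/(5\ell)\rfloor N\rho/4\big)\le\exp\big(-c\sqrt{N/\log d}\big)\le d^{-2}.$$
The frequency bound for the weak pair also fails with probability at most $d^{-2}$. Outside these events, a stationary point with support $\mathcal S$ would satisfy (19), and hence (13). This contradicts Proposition 6, as in the proof of Theorem 2(a). $\square$

## C DISCUSSION

**Scope of the lower bounds.** Theorems 2 and 3 concern the stationary points of (1). They are not minimax bounds over all estimators, as Section 4 shows. They do not cover the $\ell_1$ penalty. They also do not cover barrier weights much larger than $\sqrt{\log d/N}$, such as a fixed $\tau$, which lie outside the statistical theory of [DS] as well.

**Relation to the Frobenius rate.** Our examples do not contradict a Frobenius bound of order $\sqrt{s/N}$. When $N\ll d\le s$, that bound is large enough to permit many false entries of constant size.

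**Constants.** We have not optimized the constants, and those in the construction are very large. The results identify the order of the worst-case threshold. They make no prediction for the small examples simulated in [DS].
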